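# A DoS Attack Can Accelerate Consensus-Based Optimization over Random Balanced Digraphs by a Factor of Order N, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a Denial-of-Service (DoS) attack can make a network of $N$ agents converge faster, and by how much. For consensus over switching balanced digraphs, we prove that an attacked trajectory never removes more than $4(N-1)$ times the disagreement removed by the attack-free one, whatever the weights, the switching and the attack. The order $N$ is attained: for any prescribed limits on attack frequency and duration, a jammer that observes nothing accelerates a Markovian network by a factor proportional to $N$. Such a jammer gains at most a factor 6 when the switching is reversible and the graphs are undirected. The method also gives a sharp Cheeger-type inequality for switching networks, which improves the classical contraction of order $N^{-2}$ per window to $h/N$, where $h$ is the expansion of the union graph.

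## I. Introduction

Distributed optimization relies on communication, which can fail by chance or be blocked on purpose. Feng and Hu [1] combine the two effects. Their digraphs switch according to a Markov chain and share a stationary distribution, while an attacker of limited frequency and duration switches the whole network off. Their rate estimate counts every blackout as a loss.

For consensus on a fixed graph this is correct, since a blackout merely stops the clock. A random digraph, however, keeps switching during the blackout, so the attack changes which graph follows which. We determine how much the network can gain from this.

### A. Related Literature Review

*Coordination under DoS attacks:* frequency and duration conditions that preserve stability or agreement are given in [1]–[3], and adversaries that slow averaging down are studied in [4]. These works bound the harm of an attack. We know of no result on its possible benefit.

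*Deleting updates:* Peres and Winkler [5] proved that deleting updates cannot help a monotone spin system started from its top state. Holroyd [6] showed that it can help for lazy transpositions, whose one-particle marginals are pairwise averages. His four-site example does not address how large the gain can be.

*Rates over switching graphs:* Nedić, Olshevsky, Ozdaglar and Tsitsiklis [7] proved that doubly stochastic averaging, with nonzero weights bounded below, removes a fraction $\Omega(N^{-2})$ of the variance in each jointly connected window. The same order appears in [1, Lemma 1]. Sauerwald and Zanetti [8] exploit the spectral gap of the time-averaged graph, at the price of a mixing bound quadratic in the window length.

*Ideas used here:* monotonicity of sorted partial sums is a classical tool [9], [10]. Our example uses the known slowness of successive projections onto nearby subspaces, familiar from stacked polarizers and from tomography [11]. Our expansion constant is a weighted relative of the matching conductance of [12].

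### B. Main Contributions

1. A pathwise inequality limits the gain of every attack to $O(N)$ on balanced digraphs, and to $O(1/\pi_{\min})$ for a general common stationary distribution $\pi$ (Theorem 1).
2. A blind attack obeying any prescribed frequency and duration limits attains the order $N$ (Theorem 2). It also accelerates the algorithm of [1] itself (Section IV).
3. Reversible switching of undirected graphs limits a blind attack to a constant gain (Theorem 3).
4. Every window contracts the variance by $\Omega(h/N)$, and this order is sharp at every scale $1/N\lesssim h\le1$ (Theorem 4). Well-connected windows gain a factor $N$ over the order in [7]. Unlike in [8], the number of switches plays no role.

## II. Preliminaries and Problem Formulation

### A. Notation

Let $\mathcal V$ be a set of $N\ge2$ agents, and let $\pi>0$ be a probability vector on $\mathcal V$. Write
$$\langle x,y\rangle=\sum_i\pi_ix_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad V(x)=\min_{b\in\mathbb R}\|x-b\mathbf 1\|^2 .$$
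For a subset of $\mathbb R$, $|\cdot|$ is Lebesgue measure. States are scalar; the results extend to vector states by summing over coordinates.

### B. Random Communication Network

The mode $r(t)$ is an irreducible finite Markov chain with generator $(\gamma_{pp'})$. Mode $p$ carries a weighted digraph with Laplacian $\mathcal L_p$. Put $\mathcal L(t)=\mathcal L_{r(t)}$, so that $(\mathcal L(t)x)_i=\sum_ja_{ij}(t)(x_i-x_j)$ with $a_{ij}\ge0$.

**Assumption 1.** The digraphs share the stationary distribution $\pi$, that is, $\pi^T\mathcal L_p=0$ for all $p$. Equivalently, $c_{ij}=\pi_ia_{ij}$ satisfies
$$\sum_jc_{ij}=\sum_jc_{ji}\quad\text{for all } i. \tag{1}$$

This is assumed throughout. Balanced digraphs are the case of uniform $\pi$. Define
$$K=4(N-1)\ \text{ if $\pi$ is uniform},\qquad K=8/\pi_{\min}\ \text{ otherwise}.$$

### C. DoS Attack Model

An attack is a signal $\sigma(t)\in\{0,1\}$ that vanishes during blackouts and has finitely many switches on bounded intervals. It may depend on the initial state, on the whole path of $r$, and on further randomness. It is *blind* if it is generated independently of $r$ and of the initial state.

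**Definition 1 (Admissible attack [1], [2]).** Given $N_0\ge1$, $T_0,T_f>0$ and $T_a>1$, an attack is admissible if every interval of length $t$ contains at most $N_0+t/T_f$ onsets of blackouts and at most $T_0+t/T_a$ jammed time.

### D. Multi-Agent Model

We compare the attack-free and the attacked consensus flows
$$\dot x=-\mathcal L(t)x,\qquad \dot x^\sigma=-\sigma(t)\mathcal L(t)x^\sigma,\qquad x^\sigma(0)=x(0). \tag{2}$$
Both conserve $\langle x,\mathbf 1\rangle$ and never increase $V$.

**Remark 1.** For costs $f_i(\theta)=\frac{\pi_i}2(\theta-\theta_i)^2$ and $x_i(0)=\theta_i$, the flow (2) is a zero-gradient-sum algorithm [13], and $V$ is the squared distance to the optimizer.

The flow also underlies the algorithm of [1]. There the plant's tracking error decays independently of the network, and when it is zero the outputs obey
$$\dot y=-\nabla\tilde f(y)-\beta\sigma\mathcal L\big((1+\alpha)y+z\big),\qquad \dot z=\alpha\beta\sigma\mathcal Ly, \tag{3}$$
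with $\tilde f(y)=\sum_if_i(y_i)$. The variables $y+z$ and $\alpha y+z$ follow the attacked flow with gains $\beta$ and $\alpha\beta$, forced by the gradient. No theorem of [1] is used below.

### E. Main Objective

**Definition 2 (Acceleration factor).** Let $\eta_0$ be the supremum of the $\eta$ for which there is a $C$ with $\mathbb EV(x(t))\le Ce^{-\eta t}V(x(0))$ for all $t$, $x(0)$ and $r(0)$. An attack *halves the error in time* $\tau$ if $\mathbb EV(x^\sigma(\tau))\le\frac12V(x(0))$ for all $x(0)$ and $r(0)$. Its acceleration factor is then $\mathcal R=1/(\eta_0\tau)$.

Without attack, the Markov property gives $\mathcal R\le1/\ln2$.

**Problem 1.** How large can $\mathcal R$ be in a network of $N$ agents?

## III. Acceleration by DoS Attacks over Random Digraphs

We first study one attack-free trajectory on $[0,T]$, for any piecewise constant weights satisfying (1). Let $D=V(x(0))-V(x(T))$. The idea is to distribute $D$ over the levels $\theta\in\mathbb R$, and to show that little moves across the levels that receive little of it.

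The trajectory is piecewise analytic. Hence $[0,T]$ splits into finitely many intervals, on each of which one ordering $x_{(1)}\ge\dots\ge x_{(N)}$ of the agents is valid. Let $S_k$ consist of the first $k$ agents, and set
$$m_k=\pi(S_k),\quad I_k=[x_{(k+1)},x_{(k)}],\quad q_k=-\sum_{i\in S_k}\pi_i\dot x_i,\quad \nu_k=\sum_{i\in S_k,\,j\notin S_k}(c_{ij}+c_{ji}).$$
These quantities depend on $t$, and $m_0=q_0=q_N=0$. For $\theta\in\mathbb R$ and $m\in[0,1]$, define
$$P_t(\theta)=\sum_i\pi_i(x_i(t)-\theta)_+,\qquad \Lambda_t(m)=\min_\theta\{P_t(\theta)+m\theta\},$$
and put $J_t=P_0-P_t$ and $u_t=\Lambda_0-\Lambda_t$. Both are Lipschitz in $t$ and vanish at $t=0$. Time derivatives are understood almost everywhere.

**Lemma 1.**

(a) $q_k\ge\frac12\nu_k|I_k|$ for $0<k<N$, and $\pi_{(k)}|\dot x_{(k)}|\le q_{k-1}+q_k$ for $1\le k\le N$.

(b) $J_t(\theta)$ is nondecreasing in $t$, and $\partial_tJ_t(\theta)=q_k$ for $\theta$ interior to $I_k$. Moreover, $\int_{\mathbb R}J_T=D/2$.

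(c) $\partial_tu_t(\cdot)$ is the piecewise linear function with value $q_k$ at $m_k$.

(d) $u_t(m)\le J_t(\theta)$ if $m=m_k$ and $\theta\in I_k$, and also if $m\in[m_{k-1},m_k]$ and $\theta=x_{(k)}$.

*Proof.* (a) By (1), the terms of $q_k$ with both indices in $S_k$ cancel, leaving
$$q_k=\sum_{i\in S_k,\,j\notin S_k}c_{ji}x_i-\sum_{i\in S_k,\,j\notin S_k}c_{ij}x_j .$$
Again by (1), the coefficients in each sum total $\nu_k/2$. This gives the first bound. The second follows from $\pi_{(k)}\dot x_{(k)}=q_{k-1}-q_k$.

(b) We have $\partial_tJ_t(\theta)=-\sum_{i:\,x_i>\theta}\pi_i\dot x_i$, which is one of the $q_k$. If $b$ lies below all the values, conservation of the mean gives $J_T=0$ on $(-\infty,b]$. It also gives
$$2\int_b^\infty J_T=\|x(0)-b\mathbf 1\|^2-\|x(T)-b\mathbf 1\|^2=D.$$

(c), (d) The convex function $P_t(\theta)+m\theta$ has slope $m-m_k$ inside $I_k$, so each $\theta$ named in (d) minimizes it. Thus $\Lambda_t$ interpolates the values $\sum_{i\in S_k}\pi_ix_i$ linearly, which gives (c). For a minimizer $\theta$,
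$$u_t(m)\le\big(P_0(\theta)+m\theta\big)-\big(P_t(\theta)+m\theta\big)=J_t(\theta).\qquad\blacksquare$$

For $s>0$, let $\Omega_s=\{\theta:J_T(\theta)\le s\}$ and $G_s(\theta)=\int_0^\theta1_{\Omega_s}$. The motion of the agents within $\Omega_s$, and the activity of the links across it, are measured by
$$A_s=\sum_i\pi_i\int_0^T|\dot x_i|\,1_{\Omega_s}(x_i)\,dt,\qquad B_s=\sum_{i,j}\int_0^Tc_{ij}\,|G_s(x_i)-G_s(x_j)|\,dt .$$

**Lemma 2.** $A_s+B_s\le Ks$ for every $s>0$.

*Proof.* Any nondecreasing Lipschitz function $w$ with $w(0)=0$ satisfies
$$\int_0^T\dot w\,1\{w\le s\}\,dt\le s. \tag{4}$$
Put
$$F=\sum_{k=1}^{N-1}\int_0^Tq_k\,1\Big\{\min_{I_k}J_t\le s\Big\}dt,\qquad H=\sum_{k=1}^{N}\int_0^T(q_{k-1}+q_k)\,1\{J_t(x_{(k)})\le s\}\,dt .$$
Since $J_t\le J_T$, Lemma 1(a) gives
$$A_s\le H\le2F,\qquad B_s=\sum_k\int_0^T\nu_k\,|I_k\cap\Omega_s|\,dt\le2F .$$

*Case a): $\pi$ is uniform.* Then $m_k=k/N$ at all times, and $q_k=\partial_tu_t(k/N)$. By Lemma 1(d), the $k$-th indicator in $F$ is at most $1\{u_t(k/N)\le s\}$. Hence (4) gives $F\le(N-1)s$, as required.

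*Case b): $\pi$ is arbitrary.* By Lemma 1(c),
$$q_{k-1}+q_k=\frac2{\pi_{(k)}}\int_{m_{k-1}}^{m_k}\partial_tu_t(m)\,dm .$$
Therefore Lemma 1(d) and (4) give
$$H\le\frac2{\pi_{\min}}\int_0^1\!\!\int_0^T\partial_tu_t(m)\,1\{u_t(m)\le s\}\,dt\,dm\le\frac{2s}{\pi_{\min}} .$$

The function $P_t$ is affine on $I_k$. So $J_t$ attains its minimum over $I_k$ at an endpoint, or at an interior breakpoint $x_j(0)$ of $P_0$. The first possibility contributes at most $H$ to $F$. In the second, $q_k=\partial_tJ_t(x_j(0))$, and $x_j(0)$ is interior to no other $I_l$. By (4), each $j$ then contributes at most $s$.

Thus $F\le H+Ns$, and $A_s+B_s\le3H+2Ns\le8s/\pi_{\min}$. ∎

**Lemma 3.** Suppose that bounded random variables $X,Y$ satisfy $\mathbb E|G_s(X)-G_s(Y)|\le Cs$ for all $s>0$. Then $\mathbb E(X-Y)^2\le CD$.

*Proof.* Let $\ell(s)=|\{J_T>s\}|$, and let $J^*(\rho)=\inf\{s>0:\ell(s)\le\rho\}$ be the decreasing rearrangement of $J_T$. Since $|X-Y|\le|G_s(X)-G_s(Y)|+\ell(s)$, we get
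$$\mathbb E(|X-Y|-\rho)_+\le CJ^*(\rho)\quad\text{for all }\rho>0 .$$
Integrating over $\rho$ yields $\frac12\mathbb E(X-Y)^2\le C\int J_T=CD/2$. ∎

### A. Upper Bound for Arbitrary Attacks

**Theorem 1.** For every switching path, attack, initial state and horizon $T$,
$$V(x(0))-V(x^\sigma(T))+\|x^\sigma(T)-x(T)\|^2\ \le\ K\,\big[V(x(0))-V(x(T))\big]. \tag{5}$$

*Proof.* Let $\Phi(t)$ be the transition matrix of the attacked flow. It is stochastic, and $\pi^T\Phi=\pi^T$. Fix $s>0$, and put
$$d_{il}(t)=|G_s(x_i(t))-G_s(x_l(0))|,\qquad \Psi(t)=\sum_{i,l}\pi_i\Phi_{il}(t)\,d_{il}(t).$$
Note that $d_{il}$ is built from the attack-free trajectory.

i) We have $\pi_i\dot\Phi_{il}=\sigma\sum_jc_{ij}(\Phi_{jl}-\Phi_{il})$. By (1) and the triangle inequality,
$$\sum_{i,l}\pi_i\dot\Phi_{il}d_{il}=\sigma\sum_{i,j,l}c_{ij}\Phi_{jl}(d_{il}-d_{jl})\le\sum_{i,j}c_{ij}|G_s(x_i)-G_s(x_j)| .$$
Also $\dot d_{il}\le|\dot x_i|1_{\Omega_s}(x_i)$ and $\Psi(0)=0$. Hence $\Psi(T)\le A_s+B_s\le Ks$.

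ii) Draw $(i,l)$ with probability $\pi_i\Phi_{il}(T)$, and let $X=x_i(T)$ and $Y=x_l(0)$. By i) and Lemma 3, $\mathbb E(X-Y)^2\le KD$. On the other hand,
$$\mathbb E(X-Y)^2=\|x(T)\|^2-2\langle x(T),x^\sigma(T)\rangle+\|x(0)\|^2,$$
which equals the left side of (5). ∎

**Corollary 1.** Every attack has $\mathcal R\le2K$. On balanced digraphs, $\mathcal R\le8(N-1)$.

*Proof.* Taking expectations in (5) at $T=\tau$ gives $\mathbb EV(x(\tau))\le(1-\frac1{2K})V(x(0))$ for every initial state and mode. The Markov property then gives $\eta_0\ge1/(2K\tau)$. ∎

**Remark 2.** The proof uses only that the attacked weights are no larger than the original ones and satisfy (1). It therefore covers link-by-link jamming of undirected graphs. Letting dwell times tend to infinity gives a statement about gossip: no subsequence of a sequence of pairwise averagings removes more than $4(N-1)$ times the variance removed by the whole sequence.

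### B. A Blind Attack Attaining the Bound

Fix any parameters in Definition 1, and let $\Delta=\max\{T_f,T_aT_0,2T_0\}$. The attack starts a blackout at each of the times $0,\Delta,2\Delta,\dots$. The lengths are independent and uniform on $[0,T_0]$. This attack is blind and admissible, and it does not depend on $N$.

The network is a round-robin tournament. Agents and modes are indexed by $\mathbb Z_N$, and mode $p$ pairs agent $i$ with agent $p-i$:
$$\mathcal L_p=\gamma(I-R_p),\qquad (R_px)_i=x_{p-i},\qquad \gamma=N/T_0 .$$
The mode jumps from $p$ to $p+1$ at rate $\gamma$. Each graph is an undirected matching, and $\pi$ is uniform. Let $\varphi=\arccos(-1)/N$, so that $\varphi^2<10/N^2$ and $\sin\varphi\ge2/N$.

**Theorem 2.** For $N\ge3$, this network has $\eta_0\le20/(NT_0)$. Under the attack, for every initial state and mode,
$$\mathbb EV(x^\sigma(t))\le0.91^{\lfloor t/\Delta\rfloor}\,V(x(0)).$$
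Hence the attack halves the error in time $8\Delta$, with $\mathcal R\ge NT_0/(160\Delta)$.

*Proof.* i) *Without attack.* Start in mode $0$, and let $n(t)$ count the jumps. For $n\in\mathbb Z$, let $v_n(i)=\cos(\varphi(2i-n-\frac12))$. These vectors have mean zero and squared norm $\frac12$, and
$$R_nv_n=v_{n-1},\qquad v_{n+1}+v_{n-1}=2\cos\varphi\;v_n .$$
The generator of $(x,n)$ therefore maps $\langle x,v_n\rangle$ to
$$\gamma\langle x,\,v_{n-1}-2v_n+v_{n+1}\rangle=-2\gamma(1-\cos\varphi)\langle x,v_n\rangle .$$
With $x(0)=v_0$, this gives $\mathbb E\langle x(t),v_{n(t)}\rangle=\frac12e^{-2\gamma(1-\cos\varphi)t}$. By Cauchy–Schwarz,
$$\mathbb EV(x(t))\ge e^{-4\gamma(1-\cos\varphi)t}\,V(x(0)).$$
So $\eta_0\le2\gamma\varphi^2\le20/(NT_0)$.

ii) *During a blackout.* Condition on the state $x$ and the mode $p$ at its onset. We may assume that $x$ has mean zero. Write $x_i=\sum_{k\ne0}\hat x_k\omega^{ki}$ with $\omega=e^{2\varphi\sqrt{-1}}$. Then
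$$\|x\|^2=\sum_k|\hat x_k|^2,\qquad \langle x,R_{p'}x\rangle=\sum_k\hat x_k^2\,\omega^{kp'} .$$
The state is frozen, while the mode advances to $p'=p+n$. Here $n$ is Poisson with a mean that is uniform on $[0,N]$. For $k\neq0$,
$$|\mathbb E\,\omega^{kn}|=\left|\frac{e^{N(\omega^k-1)}-1}{N(\omega^k-1)}\right|\le\frac{2}{2N\sin\varphi}\le\frac12 .$$
Hence the orthogonal projection $Q=\frac12(I-R_{p'})$ satisfies
$$\mathbb E\|Qx\|^2\ge\tfrac14\|x\|^2. \tag{6}$$

iii) *After the blackout.* With probability $e^{-1}$, independently of the past, the mode stays at $p'$ for a time $1/\gamma$. This ends before the next blackout, and it multiplies $Qx$ by $e^{-2}$ while fixing $(I-Q)x$. Since $V$ never increases, each period multiplies $\mathbb EV$ by at most
$$1-\frac{1-e^{-4}}{4e}<0.91 .$$
Finally, $0.91^8<\frac12$. ∎

**Remark 3.** Corollary 1 and Theorem 2 solve Problem 1 for balanced digraphs: the largest acceleration factor is $\Theta(N)$, for every choice of attack limits. They also show that the order $1/\pi_{\min}$ cannot be improved as a function of $\pi_{\min}$.

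In the example, each matching turns the slow component of the error through the angle $\varphi$ and removes only a fraction of order $\varphi^2$. A blackout lets the matchings run ahead, so that the next one meets the error at a large angle.

### C. Reversible Networks

The mode chain above moves in one direction. For blind attacks on undirected graphs, some irreversibility is necessary.

**Theorem 3.** Suppose that $r$ is reversible and that $c_{ij}=c_{ji}$ in every mode. Then every blind attack has $\mathcal R\le6$.

*Proof.* Work in $\mathbf 1^\perp$, where each $\mathcal L_p$ is self-adjoint and positive semidefinite. Let $\mu$ be the stationary law of $r$. On families $v=(v_p)$ with norm $|v|^2=\sum_p\mu_p\|v_p\|^2$, define
$$(\mathcal H_\sigma v)_p=-\sum_{p'}\gamma_{pp'}v_{p'}+\sigma\mathcal L_pv_p,\qquad \sigma\in\{0,1\}.$$
These operators are self-adjoint, and $0\preceq\mathcal H_0\preceq\mathcal H_1$. Let $\lambda$ be the least eigenvalue of $\mathcal H_1$, with unit eigenvector $v$.

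i) *Without attack.* In orthonormal coordinates, the matrices $M_p=\mu_p^{-1}\mathbb E[xx^T1\{r(t)=p\}]$ satisfy, by reversibility,
$$\dot M_p=\sum_{p'}\gamma_{pp'}M_{p'}-\mathcal L_pM_p-M_p\mathcal L_p .$$
Apply $\mathcal H_1\succeq\lambda I$ to each column, and use $\operatorname{tr}(M_p^2\mathcal L_p)\ge0$. This shows that $\sum_p\mu_p\|M_p\|_F^2$ decays at rate at least $2\lambda$. Since $\mathbb EV(x)=\sum_p\mu_p\operatorname{tr}M_p$, we obtain $\eta_0\ge\lambda$.

ii) *Under attack.* Take $r(0)\sim\mu$ and $x(0)=v_{r(0)}$. Because the attack is blind, $w_p(t)=\mathbb E[x^\sigma(t)\mid r(t)=p,\sigma]$ solves $\dot w=-\mathcal H_{\sigma(t)}w$ with $w(0)=v$. Completing the square gives
$$\frac d{dt}|w-v|^2=-2(w-v,\mathcal H_\sigma w)\le\tfrac12(v,\mathcal H_\sigma v)\le\tfrac\lambda2 .$$
So $|w(\tau)|\ge1-\sqrt{\lambda\tau/2}$. By Jensen's inequality, $\mathbb E|w(\tau)|^2\le\mathbb EV(x^\sigma(\tau))\le\frac12$. Therefore $\lambda\tau\ge2(1-2^{-1/2})^2>\frac16$. ∎

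Theorem 3 covers, for example, undirected links that fail and recover as independent two-state Markov chains.

### D. A Cut Inequality for the Attacked Network

Lemma 2 also bounds progress from below. Let $W_{ij}=\int_0^T\sigma(c_{ij}+c_{ji})\,dt$ be the weights of the unjammed union graph. We allow a cut to be severed by removing agents as well as links:
$$\operatorname{cap}(S)=\min_{U\subseteq\mathcal V}\Big\{\pi(U)+\sum_{i\in S\setminus U,\ j\notin S\cup U}W_{ij}\Big\},\qquad h=\min_{\emptyset\ne S\subsetneq\mathcal V}\frac{\operatorname{cap}(S)}{\min\{\pi(S),1-\pi(S)\}} .$$

**Theorem 4.** For every switching path and attack, $V(x^\sigma(T))\le(1-h/K)\,V(x(0))$.

*Proof.* Absorb $\sigma$ into the weights, so that Lemmas 1–3 apply to $x=x^\sigma$. We may assume $h>0$. Let
$$S(\theta)=\{i:x_i(0)>\theta\},\qquad U(\theta)=\{i:\theta\in x_i([0,T])\}.$$
If $i\in S(\theta)\setminus U(\theta)$ and $j\notin S(\theta)\cup U(\theta)$, then $x_j(t)<\theta<x_i(t)$ throughout $[0,T]$.

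Use $U(\theta)$ in the definition of $\operatorname{cap}(S(\theta))$, and integrate over $\Omega_s$. The agent term contributes at most $A_s$, and the link term at most $B_s$. Thus
$$h\int_{\Omega_s}\min\{\pi(S(\theta)),1-\pi(S(\theta))\}\,d\theta\le Ks .$$
If $b$ is a $\pi$-median of $x(0)$, the integral equals $\sum_i\pi_i|G_s(x_i(0))-G_s(b)|$. Lemma 3 now gives $V(x(0))\le\|x(0)-b\mathbf 1\|^2\le KD/h$. ∎

**Remark 4.** Let $\pi$ be uniform. If every cut has total $W$-weight at least $c/N$, then $h\ge2\min\{1,c\}/N$, which recovers the order $N^{-2}$ of [7].

A matching of $k$ links across $S$, each with $W_{ij}\ge1/N$, gives $\operatorname{cap}(S)\ge k/N$. So if $W_{ij}\ge1/N$ for all pairs, then $h=1$ and a fraction $1/(4(N-1))$ of the variance is removed. This holds in whatever order the links appear, and however often they repeat.

## IV. Examples

All three cases use the graphs of Section III-B and are evaluated analytically.

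*Case 1: size of the effect.* Take $T_0=1$, $T_f=T_a=10$ and $N=10^5$. The network is jammed 5% of the time on average. By Theorem 2, its mean-square exponent rises from at most $0.0002$ to at least $0.0094$.

*Case 2: the algorithm of [1].* Consider (3) with $\alpha=2$ and $\beta=1$, the gains simulated in [1]. During a blackout $\dot y_i=-\nabla f_i(y_i)$, so the optimum is a rest point only if the costs share their minimizer. We take $f_i(\theta)=\theta^2/2$. Then
$$\frac d{dt}\binom yz=-(E\otimes I+\sigma M\otimes\mathcal L)\binom yz,\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad M=\begin{pmatrix}3&1\\-2&0\end{pmatrix}.$$
We show that, for large $N$, the blind attack raises the exponent of $\mathbb E\|y\|^2$ from at most $30/(NT_0)$ to at least a positive constant independent of $N$.

i) *Without attack.* Let $\mathbf a,\mathbf b\in\mathbb R^2$ be the expected inner products of $(y,z)$ with $\cos(\varphi(2i-n(t)))$ and $\sin(\varphi(2i-n(t)))$, respectively. With $\delta=\gamma(1-\cos\varphi)$ and $\kappa=\gamma\sin\varphi$,
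$$\dot{\mathbf a}=-(E+\delta I)\mathbf a+\kappa\mathbf b,\qquad \dot{\mathbf b}=-\kappa\mathbf a-(E+\delta I+2\gamma M)\mathbf b .$$
The number $-\delta-\epsilon$ is an eigenvalue exactly when
$$\det\big[(E+2\gamma M-\epsilon I)(E-\epsilon I)+\kappa^2I\big]=0 .$$
At $\epsilon=0$, this determinant equals $\kappa^2(1+6\gamma)+\kappa^4>0$. As $N\to\infty$, $\kappa$ has a positive limit, and the determinant at $\epsilon=\kappa^2/\gamma$ equals $-2\gamma\kappa^2+O(1)<0$.

So there is a real eigenvalue of at least $-\frac32\gamma\varphi^2>-15/(NT_0)$. Its eigenvector has a nonzero $y$-part, since $\mathbf a_1=\mathbf b_1=0$ would force $\mathbf b_2=0$ and then $\mathbf a_2=0$. Start from a state realizing this eigenvector and apply Cauchy–Schwarz to obtain the first bound.

ii) *Under attack.* The mean of $y$ decays as $e^{-t}$, and the mean of $z$ has no effect, so assume that both vanish. The energy $\|y\|^2+\frac12\|z\|^2$ has derivative $-2\|y\|^2-6\sigma\langle y,\mathcal Ly\rangle\le0$.

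Consider a blackout followed by a stay of length $1/\gamma$ in mode $p'$. Both preserve the range and the kernel of $Q$. On the range, the stay acts as $e^{-E/\gamma-2M}$, which tends to $e^{-2M}$. This limit contracts the energy strictly, because $y\equiv0$ forces $z=0$.

Apply (6) to the values of $y$ and $z$ at the onset. For large $N$, the expected energy then falls in every period by a fraction independent of $N$.

*Case 3: sharpness of Theorem 4.* For $1\le n<N$, run the modes $0,1,\dots,n$ in order, each for a long time. Let $e$ be the largest number of links that one of these matchings has across a given set $S$. By Remark 4, $\operatorname{cap}(S)\ge e/N$.

Since $R_pR_0$ is a shift by $p$, we have $|S\triangle(S+p)|\le4e$ for $|p|\le n$, where $|\cdot|$ now denotes cardinality. Every shift is a sum of at most $N/n$ such shifts. By averaging, some shift $d$ has $|S\triangle(S+d)|\ge\min\{|S|,N-|S|\}$. Hence $h\ge n/(4N)$.

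As the dwell times grow, mode $p$ acts as $\frac12(I+R_p)$, which maps $\cos(\varphi(2i-p+1))$ to $\cos\varphi\,\cos(\varphi(2i-p))$. Starting from $x_i=\cos(2\varphi i)$, the fraction of variance removed therefore tends to
$$1-\cos^{2n}\varphi<10n/N^2\le40h/N .$$
Theorem 4 in turn gives $h\le40n/N$. So the order $h/N$ is attained at every scale $h\asymp n/N$.

## V. Conclusion

A DoS attack can accelerate consensus over random balanced digraphs by a factor of order $N$, and by no more. The full gain needs no knowledge of the network and survives any limits on frequency and duration. For blind attacks on undirected graphs, it requires irreversible switching. The estimate behind the upper bound also gives the sharp order $h/N$ for the contraction of a window.

The best bound in terms of $N$ alone, when $\pi$ is far from uniform, remains open. So does an analogue of Theorem 1 for the gradient-forced system (3).
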